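# Stabilized Predictive Regret Matching⁺: Short Proofs of Fast Convergence in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina, Grand-Clément, Kroer, Lee and Luo showed that predictive Regret Matching⁺ (RM⁺) converges fast in normal-form games once its state is kept away from the origin. Restarting gives $O(T^{1/4})$ individual regret, and truncating the orthant gives $O(1)$ social regret. We derive both guarantees from a one-line identity and a one-round projection inequality, without importing any regret bound. For restarting, the proof lowers the bound from $O(d^{3/2}T^{1/4})$ to $O(d\,T^{1/4})$ at the same step size. It also accounts for the opponents' restarts, which the original argument omits. For truncation, we make explicit a condition on the scale of the game without which the printed bound fails.

## 1 Introduction

Regret Matching [2], RM⁺ [3] and predictive RM⁺ [5] choose a strategy by normalizing a nonnegative vector. Near the origin, a small change in that vector can change the strategy completely. Farina et al. [1] identified this as an obstacle to fast convergence and removed it in two ways, obtaining *Stable* and *Smooth Predictive RM⁺*. Their main result is the pair of guarantees for these algorithms [1, Theorems 4.1 and 4.2].

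Their proof has several layers. It lifts the regret to the orthant and proves, through two geometric lemmas, that normalization is Lipschitz. It then imports the RVU (regret bounded by variation in utilities) inequality for predictive mirror descent from [5]. For social regret, it carries the negative terms of that inequality back to the simplex, changes norms, and applies a theorem of Syrgkanis et al. [6].

Later work supplies related tools. Cai et al. [7] study the last iterate of Smooth Predictive RM⁺ by viewing it as Popov's method [11]. Chakrabarti et al. [8] extend truncation to treeplexes. Zhang et al. [9] and Sullins and Kash [10] track the norm of the state for a different algorithm, designed so that this norm never decreases. The latter also use an elementary normalization bound, with constant $1+\sqrt k$ in dimension $k$. We know of no later proof of the restarting guarantee. Our **main contributions** are the following.

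1. We observe that a single identity, (2) below, gives the regret formula, the usual orthogonality, and the Lipschitz bound for normalization with the constant $\sqrt k$ of [1]. No geometric lemma is needed.

2. We bound the regret of the restarted algorithm by the norm of its state, and we use the same norm to pay for the jumps made at restarts. Bounding regret by the norm is classical [4], and our estimate of how fast the norm can fall adapts the monotonicity argument for RM⁺ in [9, Lemma 3.1]. The new step is to charge each squared jump to the squared norm lost since the previous restart.

3. We bound the social regret by one telescoping sum in the orthant, so nothing has to be carried back to the simplex. The one-round inequality and the telescoping are standard for extragradient methods [11, 12, 13], and we prove both. Remark 4.3 compares our step-size condition with the printed one.

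## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\Delta^k$ is the probability simplex in $\mathbb R^k$. Inequalities between vectors and the positive part $[\cdot]^+$ are coordinatewise. We write $P_K$ for the Euclidean projection onto a closed convex set $K$. It is nonexpansive, and $\langle v-P_Kv,\,q-P_Kv\rangle\le0$ for all $q\in K$.

**Multiplayer Normal-Form Games.** There are $n\ge2$ players, and player $i$ picks $x_i\in\Delta^{d_i}$. Put $d=\sum_i d_i$ and $D=\max_i d_i$. Player $i$ has utility $u_i$ and loss vector $\ell_i(x)=-\nabla_{x_i}u_i(x)$. As in [1], we assume
$$\|\ell_i(x)\|\le B_u,\qquad \|\ell_i(x)-\ell_i(x')\|\le L_u\|x-x'\|.\tag{1}$$
We call the game *finite* if each $u_i$ is the multilinear extension of a payoff table. The individual regret against $\hat x_i\in\Delta^{d_i}$ is
$$\mathrm{Reg}_i^T(\hat x_i)=\sum_{t=1}^T\langle \ell_i(x^t),\,x_i^t-\hat x_i\rangle,$$
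and the social regret is its sum over $i$.

**The Regret Operator.** For $z\in\mathbb R^k_+$ let $g(z)=z/\|z\|_1$, with $g(0)$ uniform. For $p\in\Delta^k$ and $v\in\mathbb R^k$ let $f(p,v)=v-\langle p,v\rangle\mathbf 1$. A vector $z=(z_1,\dots,z_n)\in\mathbb R^d_+$ induces the profile $x$ with $x_i=g(z_i)$. We define $F=(F_1,\dots,F_n)$ by $F_i(z)=f(x_i,\ell_i(x))$. The truncated orthant is
$$\mathcal X_\ge=\{z\in\mathbb R_+^d:\ \|z_i\|_1\ge1\text{ for all }i\}.$$

## 3 Stability from One Identity

Every $y\in\mathbb R^k_+$ equals $\|y\|_1\,g(y)$. Hence, for all $y,z\in\mathbb R^k_+$ and $v\in\mathbb R^k$,
$$\langle f(g(z),v),\,y\rangle=\|y\|_1\,\langle v,\,g(y)-g(z)\rangle.\tag{2}$$
Suppose that $z^t$ induces the profile $x^t$, and write $f^t=F(z^t)$. Choosing $y=z_i^t$ and then $y=\hat x_i$ gives two familiar facts [2, 5]:
$$\langle f_i^t,z_i^t\rangle=0,\qquad \mathrm{Reg}_i^T(\hat x_i)=-\sum_{t=1}^T\langle f_i^t,\hat x_i\rangle.\tag{3}$$
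For general $y$, the same identity turns any bound on $f$ into a Lipschitz bound on $g$. This recovers [1, Proposition 1].

**Proposition 3.1.** *For $p\in\Delta^k$ and $v\in\mathbb R^k$, we have $\|f(p,v)\|\le\sqrt k\,\|v\|$. For $y,z\in\mathbb R^k_+$ with $\|y\|_1\ge1$, we have $\|g(y)-g(z)\|\le\sqrt k\,\|y-z\|$.*

**Lemma 3.2.** *If $z,z'\in\mathbb R^d_+$ induce $x,x'$, then*
$$\|F_i(z)\|\le\sqrt{d_i}\,B_u,\qquad \|F_i(z)-F_i(z')\|\le\sqrt{d_i}\,\big(L_u\|x-x'\|+B_u\|x_i-x_i'\|\big).$$
*On $\mathcal X_\ge$, the operator $F$ is Lipschitz with constant $D(B_u+\sqrt n\,L_u)$. In a finite game with payoffs in $[0,1]$, it is also Lipschitz there with constant $(n-1)(3D-2)\le\sqrt2\,(n-1)D^{3/2}$.*

The remaining tool is the basic extragradient inequality (compare [12, Lemma 3.1]), specialized by the orthogonality in (3).

**Lemma 3.3.** *Let $K$ be closed and convex, $z=P_K(w-\eta m)$ and $w'=P_K(w-\eta f)$. If $\langle f,z\rangle=0$, then for every $q\in K$,*
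$$\|w'-q\|^2\le\|w-q\|^2+2\eta\langle f,q\rangle+\eta^2\|f-m\|^2-\|z-w\|^2.$$

The proofs are in Appendices A and B. We will take $q=0$ for individual regret and $q=\hat x$ for social regret.

## 4 Fast Convergence of Stabilized Predictive RM⁺

**Stable Predictive RM⁺.** The first algorithm resets a player whose state has no coordinate above a threshold. The threshold is $1$, as in [1, Theorem 4.1].

> **Algorithm 1.** Start from $w^0=\mathbf 1$, with first prediction $m^1$ equal to $0$ or to $F(w^0)$. In round $t$:
> 1. Set $z^t=[w^{t-1}-\eta m^t]^+$, play $x_i^t=g(z_i^t)$, and let $f^t=F(z^t)$.
> 2. Set $\tilde w^t=[w^{t-1}-\eta f^t]^+$.
> 3. If $\tilde w_i^t\le\mathbf 1$, player $i$ *restarts*: $w_i^t=\mathbf 1$ and $m_i^{t+1}=0$. Otherwise $w_i^t=\tilde w_i^t$ and $m_i^{t+1}=f_i^t$.

**Theorem 4.1.** *Let $\eta=(d^2T)^{-1/4}$. In every game satisfying (1), Algorithm 1 gives, for all $i$ and $\hat x_i$,*
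$$\mathrm{Reg}_i^T(\hat x_i)\le\big(1+2B_u+4B_u(B_u+L_u)\big)\sqrt{d_i\,d}\;T^{1/4}=O(d\,T^{1/4}).$$

The argument in [1, Appendix D] begins at the last restart of player $i$ and then uses $\|x_j^t-x_j^{t-1}\|=O(\eta)$ for every player $j$. That estimate is not justified when an opponent restarts. For example, a reset from $(1,0)$ to $(1,1)$ moves the strategy by a constant, whatever $\eta$ is.

Our proof, in Appendix C, shows that the estimate holds in mean square. The squared norm of a state falls by only $O(\eta^2)$ per round, and a squared jump is at most the total fall since the previous restart.

**Smooth Predictive RM⁺.** The second algorithm projects onto $\mathcal X_\ge$. The zero prediction at time $0$ in [1] amounts to $z^0=w^0$, which is also the convention of [7].

> **Algorithm 2.** Start from $z^0=w^0\in\mathcal X_\ge$. In round $t$:
> 1. Set $z^t=P_{\mathcal X_\ge}\big(w^{t-1}-\eta F(z^{t-1})\big)$ and play $x_i^t=g(z_i^t)$.
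> 2. Set $w^t=P_{\mathcal X_\ge}\big(w^{t-1}-\eta F(z^t)\big)$.

**Theorem 4.2.** *Let $L_F$ be a Lipschitz constant of $F$ on $\mathcal X_\ge$, and let $0<\eta\le1/(2L_F)$. For all $T$ and $\hat x$, Algorithm 2 gives*
$$\sum_{i=1}^n\mathrm{Reg}_i^T(\hat x_i)\le\frac{\|w^0-\hat x\|^2}{2\eta}.$$
*In particular, with $M=\max_i\|w_i^0-\hat x_i\|^2$:*

*(a) In every game satisfying (1), the step size $\eta=\big(2D(B_u+\sqrt n\,L_u)\big)^{-1}$ gives social regret at most $nD(B_u+\sqrt n\,L_u)M$.*

*(b) In every finite game with payoffs in $[0,1]$, the step size $\eta_0=\big(2\sqrt2\,(n-1)D^{3/2}\big)^{-1}$ gives social regret at most $\sqrt2\,n^2D^{3/2}M$.*

The proof, in Appendix D, shows that the last two terms of Lemma 3.3 have a nonpositive sum over time.

**Remark 4.3.** Theorem 4.2 of [1] states the bound $O(n^2D^{3/2}M)$ at step size $\eta_0$, which involves neither $B_u$ nor $L_u$. For general smooth concave utilities this statement is false (Appendix E), so either the step size or the game must be scaled. Part (a) scales the step size, keeps the whole class of games, and improves the order to $O(n^{3/2}DM)$. Part (b) keeps the printed step size and bound, in the setting of [6], whose theorem the original proof invokes.

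For finite games with payoffs in $[-1,1]$, the last constant of Lemma 3.2 doubles. The printed order of regret then follows at $\eta_0/2$ for every $D$, and at $\eta_0$ when $D\ge17$. We do not settle $\eta_0$ itself for these games when $D\le16$. The original proof does not settle it either: it applies [6, Theorem 4] to the vectors $f_i^t$, which depend on player $i$'s own strategy, whereas the utility vectors in that theorem do not.

## 5 Conceptual and Extragradient RM⁺

Together with (3), Lemma 3.3 also yields the bounds of [1, Theorems 5.3 and 5.6], with $L_F$ as in Theorem 4.2.

**Conceptual RM⁺.** Here $z^t=P_{\mathcal X_\ge}(z^{t-1}-\eta F(z^t))$, which has a solution by contraction when $\eta<1/L_F$. Apply the lemma to player $i$'s factor of $\mathcal X_\ge$, with $m=f=f_i^t$ and $q=\hat x_i$. Summing over $t$ gives $\mathrm{Reg}_i^T(\hat x_i)\le\|z_i^0-\hat x_i\|^2/(2\eta)$.

**Extragradient RM⁺.** This is Algorithm 2 with prediction $F(w^{t-1})$ in place of $F(z^{t-1})$. If $\eta\le1/L_F$, then $\eta\|f-m\|\le\|z-w\|$ in every round. Summing the lemma with $q=\hat x$ bounds the social regret by $\|w^0-\hat x\|^2/(2\eta)$.

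## 6 Conclusion

Both fast rates for stabilized predictive RM⁺ follow from identity (2) and one projection inequality, applied at the origin for restarting and at the comparator for truncation. Our argument leaves open whether restarting also gives constant social regret.

## A Proof of Proposition 3.1 and Lemma 3.2

*Proof of Proposition 3.1.* The vector $f(p,v)=\sum_a p_a(v-v_a\mathbf 1)$ is an average of the vectors $v-v_a\mathbf 1$. Coordinate $a$ of $v-v_a\mathbf 1$ is zero. Writing $v_{-a}$ for the other coordinates of $v$, the triangle and Cauchy–Schwarz inequalities give
$$\|v-v_a\mathbf 1\|\le\|v_{-a}\|+\sqrt{k-1}\,|v_a|\le\sqrt k\,\|v\|.$$
This proves the first claim.

Since $f(g(z),v)$ is orthogonal to $z$, the left side of (2) equals $\langle f(g(z),v),y-z\rangle$. So, for $\|y\|_1\ge1$,
$$|\langle v,\,g(y)-g(z)\rangle|\le\|f(g(z),v)\|\,\|y-z\|.\tag{4}$$
Take $v=g(y)-g(z)$ and apply the first claim. ∎

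*Proof of Lemma 3.2.* The two displayed bounds follow from (1), Proposition 3.1 and
$$F_i(z)-F_i(z')=f\big(x_i,\ \ell_i(x)-\ell_i(x')\big)-\langle x_i-x_i',\,\ell_i(x')\rangle\mathbf 1.\tag{5}$$
Taking the Euclidean norm over players gives $\|F(z)-F(z')\|\le\sqrt D\,(B_u+\sqrt n\,L_u)\|x-x'\|$. On $\mathcal X_\ge$ we have $\|x-x'\|\le\sqrt D\,\|z-z'\|$, which gives the first Lipschitz constant.

The second constant is needed only to match the step size $\eta_0$. Let $z,z'\in\mathcal X_\ge$ and $h_j=\|z_j-z_j'\|$. If the entries of $v$ lie in an interval of length $r$, the averaging above gives $\|f(p,v)\|\le r\sqrt{D-1}$. Each coordinate of $\ell_i$ is independent of $x_i$, and it is linear in each other $x_j$ with coefficients in $[-1,0]$. Apply (4), changing one player at a time:
$$\|\ell_i(x)-\ell_i(x')\|_\infty\le\sqrt{D-1}\sum_{j\ne i}h_j,\qquad |\langle x_i-x_i',\ell_i(x')\rangle|\le\sqrt{D-1}\,h_i.$$
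By (5),
$$\|F_i(z)-F_i(z')\|\le2(D-1)\sum_{j\ne i}h_j+Dh_i.$$
The vector $\big(\sum_{j\ne i}h_j\big)_i$ is a sum of $n-1$ cyclic shifts of $h$, and $\|h\|=\|z-z'\|$. Hence $F$ has Lipschitz constant $2(n-1)(D-1)+D\le(n-1)(3D-2)$. Finally, the AM–GM inequality for $D^{3/2}/\sqrt2$, $D^{3/2}/\sqrt2$ and $2$ gives $3D\le\sqrt2\,D^{3/2}+2$. ∎

## B Proof of Lemma 3.3

The optimality conditions of the two projections, tested at $q$ and at $w'$, read
$$\begin{aligned}
2\eta\langle f,w'-q\rangle&\le\|w-q\|^2-\|w'-q\|^2-\|w-w'\|^2,\\
2\eta\langle m,z-w'\rangle&\le\|w-w'\|^2-\|z-w'\|^2-\|z-w\|^2.
\end{aligned}$$
Since $\langle f,z\rangle=0$, the left sides sum to $-2\eta\langle f,q\rangle-2\eta\langle f-m,z-w'\rangle$. Add the two inequalities and use
$$2\eta\langle f-m,z-w'\rangle\le\eta^2\|f-m\|^2+\|z-w'\|^2.\qquad∎$$

## C Proof of Theorem 4.1

**The norm bounds the regret.** Thresholding and restarting only raise coordinates, so $w_i^t\ge w_i^{t-1}-\eta f_i^t$ in every round. By (3),
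$$\eta\,\mathrm{Reg}_i^T(\hat x_i)\le\langle w_i^T-\mathbf 1,\hat x_i\rangle\le\|w_i^T\|.\tag{6}$$
Sum Lemma 3.3, with $K=\mathbb R^{d_i}_+$ and $q=0$, over the rounds after player $i$'s last restart, or over all rounds if there is none. The state starts at $\mathbf 1$. The first prediction error has norm at most $2B_u\sqrt{d_i}$, and each later one is $f_i^t-f_i^{t-1}$. By Lemma 3.2,
$$\|w_i^T\|^2\le d_i\Big(1+4\eta^2B_u^2+\eta^2(B_u+L_u)^2\sum_{t=1}^{T-1}\|x^{t+1}-x^t\|^2\Big).\tag{7}$$

**The norm pays for the restarts.** Fix any player $j$, omit the index $j$ on vectors, and put $\delta=\eta B_u\sqrt{d_j}$. By Lemma 3.2 and nonexpansiveness, both $z^t$ and $\tilde w^t$ lie within $\delta$ of $w^{t-1}$. Since $z^t\ge0$, we have $\langle\tilde w^t-w^{t-1},z^t\rangle\ge-\eta\langle f^t,z^t\rangle=0$. Therefore
$$\|w^{t-1}\|^2-\|\tilde w^t\|^2\le\|w^{t-1}-z^t\|^2-\|\tilde w^t-z^t\|^2\le\delta^2.\tag{8}$$
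Suppose that the player restarts at time $t$, and let $r$ be the previous restart time, or $0$ if there is none. Then $0\le\tilde w^t\le\mathbf 1=w^t=w^r$. Use $(1-c)^2\le1-c^2$ for $c\in[0,1]$, and sum (8) over rounds $r+1,\dots,t$:
$$\|w^t-\tilde w^t\|^2\le\|w^r\|^2-\|\tilde w^t\|^2\le(t-r)\delta^2.$$
In all other rounds $w^t=\tilde w^t$. So the jumps $J_t=\|w^t-\tilde w^t\|$ satisfy $\sum_{t\le T}J_t^2\le T\delta^2$.

**Strategies move slowly in mean square.** The restart rule keeps $\|w^t\|_1\ge1$. Comparing both $g(z^{t+1})$ and $g(z^t)$ with $g(w^t)$ by Proposition 3.1 gives
$$\|x_j^{t+1}-x_j^t\|^2\le d_j\big(\|z^{t+1}-w^t\|+\|w^t-z^t\|\big)^2\le d_j(3\delta+J_t)^2\le d_j(12\delta^2+4J_t^2).$$
The sum over $t<T$ is at most $16\eta^2B_u^2d_j^2T$. Summing over $j$, the sum in (7) is at most $16\eta^2B_u^2d^2T$. Since $\eta\le1$ and $\eta^4d^2T=1$, inequalities (6) and (7) yield
$$\mathrm{Reg}_i^T(\hat x_i)\le\frac{\sqrt{d_i}}{\eta}\sqrt{1+4B_u^2+16B_u^2(B_u+L_u)^2}.$$
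The theorem follows from $1/\eta=\sqrt d\,T^{1/4}$. ∎

## D Proof of Theorem 4.2

For $t\ge1$ put $s_t=\|z^t-w^{t-1}\|$ and $e_t=\eta\|F(z^t)-F(z^{t-1})\|$, and let $e_0=0$. Sum Lemma 3.3 with $K=\mathcal X_\ge$ and $q=\hat x$. By (3),
$$2\eta\sum_{i=1}^n\mathrm{Reg}_i^T(\hat x_i)\le\|w^0-\hat x\|^2+\sum_{t=1}^T(e_t^2-s_t^2).$$
Nonexpansiveness and $z^0=w^0$ give $\|w^{t-1}-z^{t-1}\|\le e_{t-1}$ for all $t\ge1$. Since $\eta L_F\le\frac12$,
$$e_t\le\tfrac12\|z^t-z^{t-1}\|\le\tfrac12(s_t+e_{t-1}).$$
Hence $2e_t^2\le s_t^2+e_{t-1}^2$, that is, $e_t^2-s_t^2\le e_{t-1}^2-e_t^2$. The sum over $t$ is thus at most $-e_T^2\le0$, which proves the general bound. Parts (a) and (b) follow from Lemma 3.2 and $\|w^0-\hat x\|^2\le nM$. ∎

## E Counterexample for Remark 4.3

Take two players with two actions each, so that $\eta_0=1/8$. Let $p_i$ be the first coordinate of $x_i$, and set
$$u_i(x)=-\varphi(p_i),\qquad \varphi(p)=\sqrt{\varepsilon^2+\big(p-\tfrac12-\varepsilon\big)^2},\qquad\varepsilon=\tfrac1{64}.$$
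These utilities are concave, take values in $[-1,1]$, and satisfy (1). Choose $w_i^0=\hat x_i=(\frac12,\frac12)$. Then $M=0$, so the printed bound is $0$ whatever constant it hides.

Since $\varphi'(\frac12)=-1/\sqrt2$, the first round of Algorithm 2 plays $p_i^1=\frac12+\frac1{16\sqrt2}>\frac12+\varepsilon$. Therefore $\mathrm{Reg}_i^1(\hat x_i)=\varphi'(p_i^1)\,(p_i^1-\frac12)>0$ for both players.
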